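\documentclass[letterpaper, 10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\setdef}[2]{\{#1 \; : \; #2\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cone}{\operatorname{cone}}
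\newcommand{\Compat}{\textup{\texttt{COMPAT}}}
\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\begin{document}

\title{\bf Complexity of Verifying CLF-CBF Compatibility for Linear
  Systems: the Role of the Number of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper studies the cost of checking that a quadratic control
  Lyapunov function (CLF) and the control barrier functions (CBFs) of
  a set of obstacles admit a common input at every safe state of a CLF
  sublevel set. The \texttt{C-CLF-CBF-RRT} motion planner poses this
  question for each candidate edge. We consider linear systems with
  $m$ inputs, disjoint and possibly unbounded polyhedral obstacles, a
  given quadratic decay rate, and given linear barrier gains. With one
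  input, the check reduces to convex programs and can be done exactly
  in polynomial time. With any fixed $m\geq2$, it is coNP-complete. If
  $m$ is fixed and a normalized slack $\eps$ is tolerated in the CLF
  condition, it takes time $\eps^{-(m-1)/2}$ times a polynomial, and
  this exponent is optimal under the Strong Exponential Time
  Hypothesis. When $m$ is not fixed, the radius of the largest
  compatible ball is NP-hard to approximate for a single integrator
  and one bounded polytope, whereas the check is polynomial for a
  fixed number of ellipsoids and unconstrained inputs.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A controller that must reach a target while avoiding obstacles is
often defined by a quadratic program, with one constraint coming from
a control Lyapunov function (CLF) and the others from control barrier
functions (CBFs). Such a controller is only defined where these
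constraints can be met together. The \texttt{C-CLF-CBF-RRT} planner of
Mestres, Nieto-Granda, and Cort\'es~\cite{MNC} turns this requirement
into its rule for accepting edges: two waypoints are joined if the
program is feasible on the whole safe part of a sublevel set of the
CLF. The guarantees of the planner rest on this test, which is run for
every candidate edge. It is therefore natural to ask what makes the
test expensive. The obvious candidates are the dimension of the state,
the number of obstacles, and the number of their facets. We show that,
for linear systems, quadratic CLFs, and disjoint polyhedral obstacles,
all three can grow at polynomial cost if there is a single input, and
that a second input makes the exact test intractable unless
$\mathrm{P}=\mathrm{NP}$.

\subsubsection*{Literature Review}

The closest work is~\cite{MNC}, which uses Farkas' Lemma to express
compatibility through two optimization problems for each set of active
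barrier constraints. For linear systems with polytopic or ellipsoidal
obstacles, these are quadratically constrained quadratic programs
(QCQPs), cf.~\cite[Propositions IV.7 and IV.8]{MNC}. At least one of
them is nonconvex in general, and~\cite{MNC} proposes to solve it with
heuristics. The probabilistic completeness of the planner, however,
assumes that global solutions are found~\cite[Lemma VI.2(iv)]{MNC}. A
closed-form test is given for the single integrator with circular
obstacles.

Other verification methods rely on sum-of-squares
programming~\cite{DJZC}, on grids in the state space~\cite{TD}, or on
sufficient conditions at the vertices of a region~\cite{MTA}. For
linear systems, \cite{MCMA} gives exact linear programming tests for
affine barriers whose input directions form independent parallel
families, and an exact linear matrix inequality for one ellipsoidal
barrier. These tests do not include a CLF constraint. In the related
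setting of control-sharing Lyapunov functions, \cite{BFG} obtains
convex conditions for a Riccati-based CLF to share an input with a
constraint where the latter is active. The admissible states there
form a convex set, whereas ours are the complement of a union of
obstacles. On the negative side, verifying a polynomial CBF is
NP-hard~\cite{Clark}, and verifying control invariance of a polytope
for a discrete-time linear system is coNP-complete~\cite{VH}, by a
reduction in which the number of inputs grows. To our knowledge, the
complexity of the test in~\cite{MNC} has not been determined.

Our arguments draw on nonconvex quadratic programming. Minimizing a
quadratic function over a polytope is NP-hard already with one
negative eigenvalue~\cite{PV}. With $k$ negative eigenvalues, the
minimum can be approximated at a cost proportional to
$\eps^{-k/2}$~\cite{Vavasis}, see also~\cite{DelPia}. It is classical
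that a quadratic form with one negative eigenvalue is negative on a
union of two convex cones, a fact used algorithmically in, e.g.,
\cite{HWZ}. Our lower bound borrows from~\cite{PV,Matsui} the idea of
placing binary vectors along a parabola, and adapts the sawtooth
expansion of the square function used in~\cite{Yarotsky,BHH}. Our
result on ellipsoids is an application of the algorithm of Grigoriev
and Pasechnik~\cite{GP}.

\subsubsection*{Statement of Contributions}

We consider linear systems with $n$ states and $m$ inputs, and a
quadratic CLF. The data are rational and running times count bit
operations. Except in~(iv), a quadratic decay rate and linear barrier
gains are given, as they are in each pass of the test in~\cite{MNC}.
We prove the following:
\begin{enumerate}
\item For $m=1$, any number of pairwise disjoint polyhedral obstacles,
  and polyhedral input constraints, joint compatibility on a sublevel
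  set can be decided exactly in polynomial time
  (Theorem~\ref{thm:upper});
\item In the same setting with any fixed $m$, it can be decided up to
  a slack $\eps$ in the CLF condition in time
  $(1+\Lambda/\eps)^{(m-1)/2}$ times a polynomial, where $\Lambda$ is
  an explicit scale for the derivative of the CLF
  (Theorem~\ref{thm:upper});
\item For every fixed $m\geq2$, the exact problem is coNP-complete,
  and the exponent $(m-1)/2$ cannot be lowered under the Strong
  Exponential Time Hypothesis. One unbounded polyhedral obstacle with
  a valid barrier of relative degree one suffices
  (Theorem~\ref{thm:lower});
\item For the single integrator, the Euclidean CLF, one bounded
  polytope, and free choice of decay rate and gain, it is NP-hard to
  approximate the radius of the largest compatible ball within a
  factor $2^{n^k}$, for any fixed $k$ (Theorem~\ref{thm:integrator});
\item For a fixed number of ellipsoidal obstacles and unconstrained
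  inputs, the exact problem is polynomial even if $n$ and $m$ both
  grow (Theorem~\ref{thm:ellipsoids}).
\end{enumerate}

The number of inputs enters through the CLF property itself. The CLF
condition holds without any control on a subspace of codimension at
most $m$, and this bounds by $m$ the number of nonconvex directions in
the test. One of these directions costs nothing, because only the sign
of the optimal value is needed. The lower bounds require $n$ to grow.
They concern the test for a given edge, and not the problem of finding
some path.

\subsubsection*{Notation}

We write $[N]=\{1,\dots,N\}$, $\norm{\cdot}$ for the Euclidean norm
and the induced matrix norm, and $\Bc(x,R)$ for a closed ball. The set
of nonnegative combinations of a family of vectors is $\cone(\cdot)$,
with $\cone(\emptyset)=\{0\}$. Polyhedra are given by linear
inequalities, and a polytope is a bounded polyhedron. The \emph{size}
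of a rational object is the length of its binary encoding, and
$\poly(s)$ is a quantity bounded by a polynomial in $s$. A
\emph{quadratic function} is a polynomial $\Psi:\real^n\to\real$ of
degree at most two. Its \emph{positive index} is the number of
positive eigenvalues of the symmetric matrix $H$ such that
$\Psi(x)=(x,1)^TH(x,1)$. By Sylvester's law of inertia, this number is
invariant under invertible affine changes of coordinates. An affine
function has positive index at most one.

\section{Preliminaries}\label{sec:prelims}

This section collects the control-theoretic notions and the
computational results on which we rely.

\subsection{Control Lyapunov and Control Barrier Functions}

Consider the system
\begin{align}\label{eq:system}
  \dot x=Ax+Bu,\qquad x\in\real^n,\ u\in\real^m .
\end{align}
For a differentiable function $\psi$, let
$L_f\psi(x)=\nabla\psi(x)^TAx$ and
$L_g\psi(x)=B^T\nabla\psi(x)\in\real^m$. Given $q\in\real^n$ and
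positive definite matrices $P$ and $Q$, let $V(x)=(x-q)^TP(x-q)$ and
$W(x)=(x-q)^TQ(x-q)$. Then $V$ is a CLF with decay rate $W$ if, for
all $x\in\real^n$,
\begin{align}\label{eq:clf}
  L_gV(x)=0\ \Longrightarrow\ L_fV(x)+W(x)\leq0 .
\end{align}

An obstacle is a set $\Oc=\setdef{x}{h(x)<0}$, where $h=\max_ih_i$ is
the maximum of finitely many smooth functions. It is \emph{polyhedral}
if the $h_i$ are affine. Let $\Ic(x)=\setdef{i}{h_i(x)=h(x)}$. Given
an extended class $\Kc_\infty$ function $\alpha$, the barrier
condition at $x$ is
\begin{align}\label{eq:cbf}
  L_fh_i(x)+L_gh_i(x)^Tu\geq-\alpha(h(x)),\quad i\in\Ic(x).
\end{align}
This is the condition used in~\cite{MNC} for the Boolean nonsmooth
CBFs of~\cite{GCE}. We call $h$ a \emph{valid barrier}
if~\eqref{eq:cbf} has a solution $u$ at each $x\notin\Oc$. It has
\emph{relative degree one} if no $L_gh_i$ vanishes outside $\Oc$.

\begin{definition}\longthmtitle{Compatibility,
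    cf.~\cite[Definition II.4]{MNC}}\label{def:compat}
  The functions $V$ and $h$ are compatible in a set if, for some
  positive definite $\tilde W$ with respect to $q$ and some extended
  class $\Kc_\infty$ function $\alpha$, each point $x$ of the set
  admits an input satisfying both~\eqref{eq:cbf} and
  $L_fV(x)+L_gV(x)^Tu\leq-\tilde W(x)$.
\end{definition}

\subsection{Computational Tools}\label{sec:tools}

Besides standard facts on rational polyhedra and linear
programming~\cite{GLS}, we use the following results.
\begin{itemize}
\item[(F1)] The minimizer of a strictly convex rational quadratic
  function over a nonempty rational polyhedron is rational and can be
  computed in polynomial time~\cite{KTK}.
\item[(F2)] Suppose that a convex body is given by a polynomial-time
  membership test, a ball contained in it, and a ball containing it.
  A concave function on $\real^n$ that can be evaluated to any
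  accuracy in polynomial time can be maximized over the body, with
  error $\delta$, in time polynomial in the size of the data and in
  $\log(1/\delta)$~\cite[Theorem 4.3.13]{GLS}.
\item[(F3)] Let $\Psi_1,\dots,\Psi_k$ be rational quadratic functions
  on $\real^n$ and let $F$ be a rational polynomial of degree $d$ in
  $k$ variables. For fixed $k$ and $d$, one can decide in polynomial
  time whether $F(\Psi_1(x),\dots,\Psi_k(x))$ has a real
  zero~\cite[Theorem 1.2 and Corollary 1.6]{GP}.
\item[(F4)] Let $F_1\neq0$ and $F_2$ be univariate integer polynomials
  of degree at most $d$, each with sum of absolute values of its
  coefficients at most $K$. If $F_1(\mu)=0$ and $F_2(\mu)\neq0$, then
  $|F_2(\mu)|\geq K^{-2d}$. This is a form of Liouville's
  inequality~\cite[Chapter 3]{Waldschmidt}.
\end{itemize}
The Strong Exponential Time Hypothesis (SETH)~\cite{IP} states that
for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$
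variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

\section{Problem Statement}\label{sec:problem}

An instance consists of the system~\eqref{eq:system}, functions $V$
and $W$ satisfying~\eqref{eq:clf}, a level $c>0$, a polyhedron
$\Uc\subseteq\real^m$ of admissible inputs, and $M\geq1$ obstacles
$\Oc_l$ with barriers $h_l=\max_ih_{i,l}$, active sets $\Ic_l(x)$, and
gains $\alpha_l>0$. All data are rational. Let
\begin{align*}
  \Gamma=\setdef{x}{V(x)\leq c},\qquad
  \Fc=\real^n\setminus\textstyle\bigcup_{l=1}^M\Oc_l .
\end{align*}
At $x\in\Fc$, the constraints of the CLF-CBF controller are
\begin{subequations}\label{eq:qp}
\begin{align}
  &L_fh_{i,l}(x)+L_gh_{i,l}(x)^Tu+\alpha_lh_{i,l}(x)\geq0,\notag\\
  &\hspace{3.6cm} i\in\Ic_l(x),\ l\in[M],\label{eq:qp-cbf}\\
  &u\in\Uc,\label{eq:qp-input}\\
  &L_fV(x)+L_gV(x)^Tu+W(x)\leq0.\label{eq:qp-clf}
\end{align}
\end{subequations}
Let $\sigma(x)\in[-\infty,\infty]$ be the infimum of the left-hand
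side of~\eqref{eq:qp-clf} over the inputs
satisfying~\eqref{eq:qp-cbf} and~\eqref{eq:qp-input}. This is a linear
program, so~\eqref{eq:qp} is feasible if and only if $\sigma(x)\leq0$.

\begin{definition}\longthmtitle{Verification Problems}\label{def:problems}
  \Compat{} is the problem of deciding whether $\sigma\leq0$ on
  $\Gamma\cap\Fc$. In $\eps$-\Compat{}, a rational $\eps>0$ is also
  given. The answer must be \textup{\texttt{True}} if $\sigma\leq0$ on
  $\Gamma\cap\Fc$, must be \textup{\texttt{False}} if $\sigma(x)>\eps$
  for some $x\in\Gamma\cap\Fc$, and is arbitrary otherwise.
\end{definition}

With $q=x_{\text{new}}$, $c=V(x_{\text{near}})$, and $\Uc=\real^m$,
\Compat{} is the question posed to the \texttt{COMPATIBILITY} function
in~\cite[Section V-C]{MNC}, for a planning region that contains
$\Gamma$. The answer \texttt{True} to $\eps$-\Compat{} certifies
that~\eqref{eq:qp} is feasible on $\Gamma\cap\Fc$
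once~\eqref{eq:qp-clf} is relaxed by $\eps$. The safety and input
constraints are never relaxed. We denote by $s$ the size of the
instance, including $\eps$ if present. Our goal is to determine the
complexity of both problems.

\section{Verification for Polyhedral Obstacles}\label{sec:upper}

In this section the obstacles are polyhedral. We first describe the
set where~\eqref{eq:qp} is infeasible, and then show how to search it
with convex programs.

\subsection{Structure of the Infeasible Set}

List all the inequalities that can appear in~\eqref{eq:qp-cbf}
and~\eqref{eq:qp-input} as
\begin{align*}
  \eta_k^Tu+e_k(x)\geq0,\qquad k\in[N],
\end{align*}
with $\eta_k\in\real^m$ constant and $e_k$ affine. If $k$ corresponds
to $h_{i,l}$, let $\Yc_k$ be the polyhedron where $h_{i,l}\geq0$ and
$h_{i,l}\geq h_{j,l}$ for all $j$. If $k$ is an input constraint, let
$\Yc_k=\real^n$. At $x\in\Fc$, constraint $k$ is imposed exactly when
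$x\in\Yc_k$.

We associate a polyhedron $\Xc_\Jc$ and a quadratic function
$\Psi_\Jc$ with two kinds of sets $\Jc\subseteq[N]$. We call $\Jc$
\emph{basic} if the vectors $\{\eta_k\}_{k\in\Jc}$ are linearly
independent (the empty set is basic). In this case, let $u_\Jc(x)$ be
the least-norm input that satisfies the constraints in $\Jc$ with
equality. It is affine in $x$, and we set
\begin{align*}
  \Xc_\Jc&=\setdef{x\in\textstyle\bigcap_{k\in\Jc}\Yc_k}
           {L_gV(x)\in\cone(\{\eta_k\}_{k\in\Jc})},\\
  \Psi_\Jc(x)&=L_fV(x)+L_gV(x)^Tu_\Jc(x)+W(x).
\end{align*}
We call $\Jc$ a \emph{circuit} if the vectors $\{\eta_k\}_{k\in\Jc}$
are minimally linearly dependent and $\sum_{k\in\Jc}\beta_k\eta_k=0$
for positive numbers $\beta_k$ with sum one. In this case, we set
\begin{align*}
  \Xc_\Jc=\textstyle\bigcap_{k\in\Jc}\Yc_k,\qquad
  \Psi_\Jc(x)=-\sum_{k\in\Jc}\beta_ke_k(x).
\end{align*}
Sets of either kind have at most $m+1$ elements, and each pair
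$(\Xc_\Jc,\Psi_\Jc)$ is computed in polynomial time by linear algebra.
The scale against which we measure $\eps$ is
\begin{align}\label{eq:Lambda}
  \Lambda=\max_{\Jc\text{ basic}}\ \max_{x\in\Gamma}|\Psi_\Jc(x)| .
\end{align}
The algorithm does not need to know $\Lambda$.

The next result refines the duality argument
in~\cite[Proposition IV.1]{MNC} by eliminating the multipliers.

\begin{lemma}\longthmtitle{Reduction to Small Active Sets}\label{lem:cells}
  Let $x\in\Fc$. Then $\sigma(x)=\infty$ if and only if $x\in\Xc_\Jc$
  and $\Psi_\Jc(x)>0$ for some circuit $\Jc$. Otherwise,
  \begin{align*}
    \sigma(x)=\max\setdef{\Psi_\Jc(x)}{\Jc\text{ basic},\ x\in\Xc_\Jc},
  \end{align*}
  with $\max\emptyset=-\infty$.
\end{lemma}
\begin{proof}
  Sums run over the indices $k$ with $x\in\Yc_k$. By Farkas' Lemma,
  $\sigma(x)=\infty$ if and only if $\sum\beta_ke_k(x)<0$ for some
  $\beta$ in the pointed cone
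  $\setdef{\beta\geq0}{\sum\beta_k\eta_k=0}$. It suffices to test the
  extreme rays of this cone, whose supports are the circuits. If
  $\sigma(x)<\infty$, linear programming duality shows that
  $\sigma(x)-L_fV(x)-W(x)$ equals
  \begin{align*}
    \sup\Big\{-\sum\beta_ke_k(x)\ :\ \beta\geq0,\
    \sum\beta_k\eta_k=L_gV(x)\Big\}.
  \end{align*}
  If this program is feasible, its value is attained at a vertex,
  whose support $\Jc$ is basic and satisfies $x\in\Xc_\Jc$.
  Conversely, every basic $\Jc$ with $x\in\Xc_\Jc$ yields a feasible
  $\beta$ supported in $\Jc$. For any such $\beta$,
  $-\sum\beta_ke_k(x)=\sum\beta_k\eta_k^Tu_\Jc(x)=L_gV(x)^Tu_\Jc(x)$.
\end{proof}

On $\Xc_\Jc$, the function $-\Psi_\Jc$ of a basic set is the objective
$\Phi$ of the nonconvex problem in~\cite[Proposition IV.1]{MNC}. The
following observation explains the role of the number of inputs.

\begin{lemma}\longthmtitle{The Inputs Bound the Positive
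    Index}\label{lem:index}
  For every basic $\Jc$, the positive index of $\Psi_\Jc$ is at
  most~$m$.
\end{lemma}
\begin{proof}
  Write $\Psi_\Jc(q+\xi)=(\xi,1)^TH(\xi,1)$ and let $S=\ker(B^TP)$. If
  $\xi\in S$, then $L_gV(q+\xi)=0$, and~\eqref{eq:clf} gives
  $\Psi_\Jc(q+\xi)\leq0$. The form defined by $H$ is thus nonpositive
  on $S\times\{1\}$. By homogeneity and continuity, it is nonpositive
  on the subspace $S\times\real$, which has codimension at most $m$ in
  $\real^{n+1}$. Hence $H$ has at most $m$ positive eigenvalues.
\end{proof}

The bound applies to the full matrix $H$, and not only to the Hessian
of $\Psi_\Jc$. This is what gives convexity for one input.

\begin{corollary}\longthmtitle{Hidden Convexity for One
    Input}\label{cor:convex}
  If $m=1$, the set of states in $\Fc$ where~\eqref{eq:qp} is
  infeasible is the intersection of $\Fc$ with a union of $O(N^2)$
  convex sets, each defined by linear inequalities and one strict
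  second-order cone inequality.
\end{corollary}
\begin{proof}
  Every $\Psi_\Jc$ has positive index at most one, so
  $\Psi_\Jc=E_+^2-\norm{E_-}^2$ for a scalar affine function $E_+$ and
  an affine map $E_-$. Thus $\Psi_\Jc>0$ if and only if
  $E_+>\norm{E_-}$ or $-E_+>\norm{E_-}$. Now apply
  Lemma~\ref{lem:cells}.
\end{proof}

\subsection{Search by Convex Programming}

For larger positive index, we replace the two signs in the last proof
by a net of directions. The safe space $\Fc$ is not convex, and
choosing one facet of every obstacle would give exponentially many
cases. The disjointness of the obstacles, which is also assumed
in~\cite{MNC}, lets us treat them one at a time.

\begin{proposition}\longthmtitle{Sign of a Quadratic Function on the
    Safe Space}\label{prop:search}
  Fix $k\geq1$ and suppose that the obstacles are polyhedral and
  pairwise disjoint. Let $\Xc$ be a rational polyhedron, $\Psi$ a
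  rational quadratic function of positive index at most $k$,
  $\Lambda_\Psi=\max_\Gamma|\Psi|$, and $\eps>0$ rational. In time
  $(1+\Lambda_\Psi/\eps)^{(k-1)/2}$ times a polynomial in the size of
  these data, one can correctly assert one of the following:
  \begin{itemize}
  \item[(a)] $\Psi>0$ at some point of $\Xc\cap\Gamma\cap\Fc$;
  \item[(b)] $\Psi<\eps$ at all points of $\Xc\cap\Gamma\cap\Fc$.
  \end{itemize}
\end{proposition}
\begin{proof}
  \textbf{Difference of squares:} Use coordinates
  $x=q+\sqrt c\,P^{-1/2}\xi$, in which $\Gamma$ is the unit ball, and
  write
  \begin{align*}
    \Psi=(\xi,1)^TH(\xi,1)=\xi^TH_2\xi+2H_1^T\xi+H_0 .
  \end{align*}
  Evaluating at $0$ and at $\pm\xi$ gives $|H_0|\leq\Lambda_\Psi$,
  $2\norm{H_1}\leq\Lambda_\Psi$, and $\norm{H_2}\leq2\Lambda_\Psi$, so
  $\norm H\leq3\Lambda_\Psi$. The spectral decomposition of $H$
  expresses $\Psi$ as $\norm{\hat E_+}^2-\norm{\hat E_-}^2$, where
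  $\hat E_\pm$ are affine, $\hat E_+$ takes values in $\real^k$, and
  $\norm{\hat E_+}^2\leq2\norm H$ on $\Gamma$. Append the constant
  entry $\sqrt{3\eps/8}$ to $\hat E_-$.

  We compute such a decomposition with rational coefficients and with
  an error of at most $\eps/8$ on $\Gamma$. This takes polynomial
  time, because polynomially many digits suffice and Jacobi's method
  for symmetric matrices reduces the squared off-diagonal norm by a
  factor $1-\Omega(n^{-2})$ per rotation~\cite{GVL}. By Weyl's
  inequality, any positive computed eigenvalue beyond the $k$ largest
  is within the working accuracy of zero, and we discard it. We obtain
  rational affine maps $E_\pm$ of $x$, with $E_+$ taking values in
  $\real^k$, and a rational $\kappa>0$ with
  $\eps\leq\kappa^2=O(\Lambda_\Psi+\eps)$, such that on $\Gamma$ we
  have $\norm{E_+}\leq\kappa$ and
  \begin{align}\label{eq:dos}
    \Psi-\frac\eps2\leq\norm{E_+}^2-\norm{E_-}^2\leq\Psi-\frac\eps4 .
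  \end{align}

  \textbf{Net of directions:} Let $\Dc\subset\real^k$ be a finite set
  of rational vectors of norm at most one such that
  \begin{align*}
    \max_{d\in\Dc}d^Tv\geq\Big(1-\frac{\eps}{8\kappa^2}\Big)\norm v,
    \qquad v\in\real^k .
  \end{align*}
  For $k=1$, take $\Dc=\{-1,1\}$. For $k\geq2$, take a grid with
  spacing a small multiple of $\sqrt\eps/\kappa$ on the boundary of
  $[-1,1]^k$, normalize its points, and round their entries toward
  zero. Since $\cos t\geq1-t^2/2$, this gives such a set with
  $|\Dc|=O((\kappa^2/\eps)^{(k-1)/2})$. For $d\in\Dc$, consider the
  concave function
  \begin{align*}
    \phi_d(x)=d^TE_+(x)-\norm{E_-(x)},
  \end{align*}
  and let $\delta=\eps/(8\kappa)$. For $x\in\Gamma$, we have
  \begin{subequations}
  \begin{align}
    \phi_d(x)\geq0\text{ for some }d\ &\Longrightarrow\ \Psi(x)>0,
    \label{eq:sound}\\
    \Psi(x)\geq\eps\ &\Longrightarrow\ \max_{d\in\Dc}\phi_d(x)\geq\delta.
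    \label{eq:complete}
  \end{align}
  \end{subequations}
  Indeed, $\phi_d\geq0$ implies $\norm{E_+}\geq\norm{E_-}$,
  and~\eqref{eq:sound} follows from~\eqref{eq:dos}. If
  $\Psi\geq\eps$, then~\eqref{eq:dos} gives
  $\norm{E_+}-\norm{E_-}\geq\eps/(4\kappa)=2\delta$, and replacing
  $\norm{E_+}$ by $\max_dd^TE_+$ loses at most $\delta$.

  \textbf{Convex subproblems:} For $d\in\Dc$ and each function
  $h_{i,l}$, let $\Xc'=\Xc\cap\{h_{i,l}\geq0\}$ and consider the
  second-order cone program
  \begin{align}\label{eq:socp}
    \max\setdef{\phi_d(x)}{x\in\Xc'\cap\Gamma}.
  \end{align}
  Its value can be found with error $\delta/4$ in polynomial time. To
  see this, suppose that $\Xc'\neq\emptyset$ and compute by (F1) the
  minimizer $x_0$ of $V$ on $\Xc'$. If $V(x_0)\geq c$, the feasible
  set is empty or equal to $\{x_0\}$. Otherwise, $\Gamma$ contains a
  cube of side $2^{-\poly}$ centered at $x_0$. Its intersection with
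  $\Xc'$ is a rational polytope of polynomial size with the same
  affine hull as $\Xc'$. It therefore contains a computable ball of
  radius $2^{-\poly}$ relative to that hull, and (F2) applies there.
  We say that $(d,i,l)$ \emph{succeeds} if the computed value is at
  least $\delta/2$. This happens if the true value is at least
  $\delta$, and only if the true value is positive.

  \textbf{Decision:} Assert (a) if there is a $d\in\Dc$ such that, for
  every $l\in[M]$, some triple $(d,i,l)$ succeeds. Assert (b)
  otherwise. In the first case, the convex set
  $\setdef{x\in\Xc\cap\Gamma}{\phi_d(x)\geq0}$ is nonempty and is not
  contained in any single obstacle. The obstacles are open and
  disjoint, so a connected set covered by them lies in one of them.
  Hence this set meets $\Fc$, and (a) holds by~\eqref{eq:sound}.
  Conversely, suppose that $\Psi(x)\geq\eps$ at some
  $x\in\Xc\cap\Gamma\cap\Fc$. Choose $d$ by~\eqref{eq:complete} and,
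  for each $l$, an index $i$ with $h_{i,l}(x)\geq0$. All these triples
  succeed, so (b) is not asserted.
\end{proof}

For $k=1$, the cost in Proposition~\ref{prop:search} depends on $\eps$
only through its size. Lemma~\ref{lem:gap} in the Appendix shows that
an exponentially small $\eps$ is enough to make the answer exact. This
leads to the main result of the section.

\begin{theorem}\longthmtitle{Verification with a Fixed Number of
    Inputs}\label{thm:upper}
  Suppose that the obstacles are polyhedral and pairwise disjoint.
  \begin{enumerate}
  \item If $m=1$, \Compat{} can be solved in time $\poly(s)$.
  \item For every fixed $m$, $\eps$-\Compat{} can be solved in time
    $(1+\Lambda/\eps)^{(m-1)/2}\poly(s)$.
  \item \Compat{} is in coNP, even if $m$ is not fixed.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $\Jc$ be basic or a circuit, and suppose that $\Psi_\Jc(x)>0$ at
  some $x\in\Xc_\Jc\cap\Gamma\cap\Fc$. For each $l$, pick $i_l$ with
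  $h_{i_l,l}(x)\geq0$. The polyhedron
  $\Xc_\Jc\cap\bigcap_l\{h_{i_l,l}\geq0\}$ contains $x$, lies in
  $\Fc$, and has size $\poly(s)$. By Lemma~\ref{lem:gap}, there is a
  rational point $x'$ of size $\poly(s)$ with
  \begin{align}\label{eq:witness}
    x'\in\Xc_\Jc\cap\Gamma\cap\Fc,\qquad\Psi_\Jc(x')\geq\eps_0,
  \end{align}
  where $\eps_0=2^{-\poly(s)}$ depends only on $s$. By
  Lemma~\ref{lem:cells}, every negative instance has such a point, and
  $\sigma(x')>0$ can be checked by linear programming. This
  proves~(iii).

  For (ii), apply Proposition~\ref{prop:search} to every pair
  $(\Xc_\Jc,\Psi_\Jc)$. For basic sets, use tolerance $\eps$ and
  $k=m$, as allowed by Lemma~\ref{lem:index}. For circuits, use
  tolerance $\eps_0$ and $k=1$. Answer \texttt{False} if and only if
  some call asserts (a). There are at most $(N+1)^{m+1}$ calls, which
  gives the running time. If a call asserts (a), then $\sigma>0$
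  somewhere in $\Gamma\cap\Fc$ by Lemma~\ref{lem:cells}. Conversely,
  let $\sigma(x)>\eps$ with $x\in\Gamma\cap\Fc$. Then $x\in\Xc_\Jc$
  for a basic set with $\Psi_\Jc(x)>\eps$, or for a circuit with
  $\Psi_\Jc(x)>0$, in which case~\eqref{eq:witness} applies. Either
  way, (b) is false for $\Jc$, and the call asserts (a).

  For (i), use tolerance $\eps_0$ in all calls.
  By~\eqref{eq:witness}, the answer is \texttt{False} exactly when
  $\sigma>0$ somewhere in $\Gamma\cap\Fc$.
\end{proof}

\begin{remark}\longthmtitle{Use in \texttt{C-CLF-CBF-RRT}}
  {\rm For single-input linear systems in the setting of
    Theorem~\ref{thm:upper}, each pass of \texttt{COMPATIBILITY} can
    be carried out exactly, without a global solver for nonconvex
    QCQPs. The test is joint over all obstacles and uses the given
    gains, so it avoids the enlargement of the gains that accompanies
    the pairwise reduction in~\cite[Lemma A.1]{MNC}. For $m\geq2$, the
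    degree of the polynomial in~(ii) grows linearly with $m$. \demo}
\end{remark}

\section{Lower Bounds for Two or More Inputs}\label{sec:lower}

Here we show that Theorem~\ref{thm:upper} is sharp. The hardness of
general quadratic programs does not suffice for this purpose. A linear
inequality can only be imposed through a new facet of the obstacle,
and that facet brings new boundary points where~\eqref{eq:qp} might
fail. We first encode satisfiability in a geometric problem. We then
realize this problem with an obstacle and a drift for which the
auxiliary facets create no infeasible states.

Throughout, $\varphi$ is a formula in conjunctive normal form on $\nu$
variables. Without loss of generality, its clauses are nonempty and no
variable appears twice in a clause. For a clause $C$ and
$b\in\real^\nu$, we let $C(b)$ be the sum of $b_i$ over the positive
literals of $C$ and of $1-b_i$ over its negative literals.

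\subsection{Encoding Satisfiability in a Norm Inequality}

\begin{lemma}\longthmtitle{Norm Inequality}\label{lem:gadget}
  Let $m\geq2$, $r\geq1$, $\nu=(m-1)r$, and
  $\Delta=4^{-r}/(64(r+1)^2)$. Given $\varphi$, one can construct in
  polynomial time affine functions $G_1,\dots,G_L$ of
  $(p,z)\in\real^m\times\real^{2\nu}$, with coefficients of magnitude
  $O(m^2)$, such that $G=\max_iG_i$ satisfies the following:
  \begin{enumerate}
  \item $G\geq1$, and $G_i(0)\geq0$ and $\norm{\nabla_pG_i}\leq2m^2$
    for all $i$;
  \item if $\norm p>G(p,z)$ for some $(p,z)$, then $\varphi$ is
    satisfiable;
  \item if $\varphi$ is satisfiable, there is a point $(p,z)$ with
    $p\geq0$, $\norm p\leq2m^2$, $\norm z^2\leq\nu/2$, and
    $\norm p^2-G(p,z)^2\geq\Delta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Index the variables of $\varphi$ by $(j,k)\in[m-1]\times[r]$. For
  each such pair introduce real variables $b_{j,k}$ and $t_{j,k-1}$,
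  and set $t_{j,r}=0$. Let $\theta=r/(2r+2)\in[1/4,1/2)$,
  $\omega=1-2\theta=1/(r+1)$, and
  \begin{align*}
    S=\sum_{j=1}^{m-1}\Big(t_{j,0}-(1-\theta)
    \sum_{k=1}^{r}\theta^{2k-1}t_{j,k}\Big).
  \end{align*}
  Let $\Zc$ be the polyhedron of points $(p,b,t)$ such that, for all
  pairs $(j,k)$ and all clauses $C$,
  \begin{subequations}\label{eq:Z}
  \begin{align}
    &0\leq b_{j,k}\leq1,\qquad C(b)\geq1/4,\label{eq:Z-clause}\\
    &t_{j,k-1}-\theta t_{j,k}\geq\omega b_{j,k},\label{eq:Z-low}\\
    &1-t_{j,k-1}-\theta t_{j,k}\geq\omega(1-b_{j,k}),\label{eq:Z-high}\\
    &|p_j|\leq2m\,t_{j,0},\qquad|p_m|\leq m^2-S.\label{eq:Z-p}
  \end{align}
  \end{subequations}

  \textbf{Estimates on $\Zc$:} The function $D(a)=a-a^2$ satisfies
  $D(a)-D(a')=(a-a')(1-a-a')$ and
  $D(\theta a)=\theta^2D(a)+\theta(1-\theta)a$. By the second
  identity, the sum of
  $\theta^{2k-2}(D(t_{j,k-1})-D(\theta t_{j,k}))$ over $(j,k)$
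  telescopes to $E:=S-\sum_jt_{j,0}^2$. By the first,
  \begin{align}\label{eq:telescope}
    E=\sum_{j,k}\theta^{2k-2}(t_{j,k-1}-\theta t_{j,k})
      (1-t_{j,k-1}-\theta t_{j,k}).
  \end{align}
  Since $\theta^{2r}=4^{-r}(1+1/r)^{-2r}\geq4^{-r}/8$,
  inequalities~\eqref{eq:Z-low} and~\eqref{eq:Z-high} give, on $\Zc$,
  \begin{align}\label{eq:E}
    E\geq8\Delta\sum_{j,k}b_{j,k}(1-b_{j,k})\geq0 .
  \end{align}
  Let $T=m^2+S$. By~\eqref{eq:E} and~\eqref{eq:Z-p}, we have
  $m^2\leq T\leq2m^2$ on $\Zc$, and
  \begin{align}\label{eq:pT}
    \norm p^2\leq4m^2\sum_jt_{j,0}^2+(m^2-S)^2=T^2-4m^2E .
  \end{align}

  \textbf{Definition of $G$:} Let $z\in\real^{2\nu}$ be obtained by
  subtracting $1/2$ from every variable in $(b,t)$. We regard $\Zc$ as
  a set of points $(p,z)$ and $T$ as an affine function of $z$. At
  $(p,z)=0$, every inequality in~\eqref{eq:Z} has slack at least
  $\theta/2\geq1/8$, and those in~\eqref{eq:Z-p} have slack at least
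  $m$. Dividing by the slacks, we can describe $\Zc$ by inequalities
  $w_i^T(p,z)\leq1$, where the entries of $w_i$ have magnitude at most
  $8$ and its $p$-part has norm at most one. Let
  \begin{align*}
    \lambda(p,z)=\max\{1,\max_iw_i^T(p,z)\},
  \end{align*}
  so that $(p,z)/\lambda\in\Zc$ for every $(p,z)$, and define
  \begin{align*}
    G(p,z)&=\lambda\,\big(T(z/\lambda)-\Delta\big)\\
          &=(T(0)-\Delta)\lambda(p,z)+T(z)-T(0).
  \end{align*}
  The first expression gives $G\geq m^2-\Delta\geq1$. Since
  $0<T(0)-\Delta\leq2m^2$, the second shows that $G$ is a maximum of
  affine functions with the stated coefficient bounds and the
  properties in~(i).

  \textbf{Proof of (ii):} If $\norm p>G(p,z)$, then the point
  $(p',z')=(p,z)/\lambda$ of $\Zc$ satisfies $\norm{p'}>T-\Delta$.
  Hence $\norm{p'}^2>T^2-2T\Delta\geq T^2-4m^2\Delta$.
  By~\eqref{eq:pT} and~\eqref{eq:E}, its $b$-coordinates satisfy
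  \begin{align}\label{eq:near-binary}
    \sum_{j,k}b_{j,k}(1-b_{j,k})<\frac18 .
  \end{align}
  In particular, none of them equals $1/2$. Round each to the nearest
  integer. If the resulting assignment violated a clause $C$, each
  literal of $C$ would contribute
  $\min\{b_{j,k},1-b_{j,k}\}\leq2b_{j,k}(1-b_{j,k})$ to $C(b)$. Then
  $C(b)<1/4$, contradicting~\eqref{eq:Z-clause}.

  \textbf{Proof of (iii):} Let $b$ be a satisfying assignment. For
  $k=r,\dots,1$, set $t_{j,k-1}=\theta t_{j,k}$ if $b_{j,k}=0$, and
  $t_{j,k-1}=1-\theta t_{j,k}$ if $b_{j,k}=1$. All these numbers lie
  in $[0,1]$, so $\norm z^2\leq\nu/2$. In each term
  of~\eqref{eq:telescope}, one factor vanishes and the other equals
  $1-2\theta t_{j,k}\geq\omega$. Thus~\eqref{eq:Z-low}
  and~\eqref{eq:Z-high} hold, $E=0$, and $S\leq m-1$. Take
  $p_j=2m\,t_{j,0}$ for $j<m$ and $p_m=m^2-S$. Then $p\geq0$,
  $(p,z)\in\Zc$, $\lambda=1$, and $\norm p=T$. Therefore
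  $\norm p^2-G^2=\Delta(2T-\Delta)\geq\Delta$.
\end{proof}

\subsection{Realization by a Linear System and One Obstacle}

\begin{proposition}\longthmtitle{Reduction to
    Compatibility}\label{prop:reduction}
  Let $m$, $r$, $\nu$, $\Delta$, and $\varphi$ be as in
  Lemma~\ref{lem:gadget}. One can construct in polynomial time an
  instance with $m$ inputs, $n=2m+2\nu+1$, $\Uc=\real^m$,
  $V(x)=\norm x^2$, $0\in\Fc$, $\Lambda\leq\poly(n)$, and one
  polyhedral obstacle with a valid barrier of relative degree one,
  such that:
  \begin{enumerate}
  \item if $\varphi$ is unsatisfiable, then $\sigma\leq0$ on
    $\Gamma\cap\Fc$;
  \item if $\varphi$ is satisfiable, there is an $x\in\Gamma$ with
    $h(x)=0$ at which every input satisfying~\eqref{eq:cbf} gives
    $\dot V\geq2\Delta$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let $R=4m^2+\nu$ and $\gamma=\Delta/R^2$. The state is
  $x=(y,p,z,\tau)\in\real^m\times\real^m\times\real^{2\nu}\times\real$,
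  with dynamics
  \begin{align*}
    \dot x=-\gamma x+(u,\ y,\ 0,\ -2R^2\tau).
  \end{align*}
  Take $W=\gamma V$, $\Gamma=\Bc(0,R)$, and gain $\alpha=2R^2+1$. Then
  \begin{align}\label{eq:Vdot}
    \dot V=2\,(y^Tu+p^Ty-2R^2\tau^2)-2\gamma V .
  \end{align}
  Since $L_gV=2y$, condition~\eqref{eq:clf} holds. Let $\ell_0=0$ and
  $\ell_i=G_i(p,z)-R\tau$ for $i\in[L]$. The obstacle is defined by
  \begin{align*}
    h_{j,i}=y_j-p_j+4R\,\ell_i,\qquad j\in[m],\ 0\leq i\leq L .
  \end{align*}
  With $\ell=\max_i\ell_i=\max\{0,G-R\tau\}$, its barrier is
  \begin{align}\label{eq:h}
    h=\max_j(y_j-p_j)+4R\,\ell,
  \end{align}
  and $(j,i)$ is active exactly when $j$ and $i$ attain the respective
  maxima. We have $h(0)>0$. Each $L_gh_{j,i}$ is the $j$th coordinate
  vector, so $h$ has relative degree one, and~\eqref{eq:cbf} holds
  whenever the entries of $u$ are large enough. For the same reason,
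  each entry of $u_\Jc(x)$ is zero or of the form $-e_k(x)$. All
  coefficients have magnitude $\poly(n)$, and hence
  $\Lambda\leq\poly(n)$.

  Let $D_0=0$ and $D_i=\nabla_pG_i^Ty+2R^3\tau$ for $i\in[L]$. Then
  \begin{align}\label{eq:hdot}
    \dot h_{j,i}=u_j-y_j+4RD_i-\gamma\,(h_{j,i}(x)-h_{j,i}(0)).
  \end{align}
  Since $h_{j,i}(0)\geq0$ and $\gamma\leq1$, the barrier constraint of
  an active pair $(j,i)$ at $x\in\Fc$ is implied by
  \begin{align}\label{eq:suff}
    u_j-y_j+4RD_i+2R^2h\geq0 .
  \end{align}
  On $\Gamma$, we have $|\nabla_pG_i^Ty|\leq2m^2R\leq R^2/2$ and
  $R\tau\geq G-\ell\geq1-\ell$. Therefore
  \begin{align}\label{eq:drift}
    D_i\geq R^2\Big(\frac32-2\ell\Big),\qquad i\in[L].
  \end{align}
  We now take $x\in\Gamma\cap\Fc$ and distinguish two cases.

  \textbf{States with $\ell>0$:} Choose $u=-p$. By~\eqref{eq:Vdot},
  $\dot V+W\leq0$. Every active pair has $i\geq1$. By~\eqref{eq:h},
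  $4R\ell\leq h+2R$, and~\eqref{eq:drift} then gives
  $4RD_i\geq2R^3-2R^2h$. The left-hand side of~\eqref{eq:suff} is thus
  at least $2R^3-2R\geq0$. Hence $\sigma(x)\leq0$, whatever the
  formula $\varphi$.

  \textbf{States with $\ell=0$:} Choose $u=3p-2y$. An active pair has
  $y_j-p_j=h$, so $u_j-y_j=-3h$. Moreover, $D_i\geq0$ for all $i$
  by~\eqref{eq:drift}, so~\eqref{eq:suff} holds. Since
  $R\tau\geq G\geq1$,
  \begin{align*}
    y^Tu+p^Ty-2R^2\tau^2
    &=2\norm p^2-2\norm{y-p}^2-2R^2\tau^2\\
    &\leq2\,(\norm p^2-G^2).
  \end{align*}
  Hence $\sigma(x)\leq0$ unless $\norm p>G(p,z)$. Together with
  Lemma~\ref{lem:gadget}(ii), the two cases prove~(i).

  For (ii), take $(p,z)$ from Lemma~\ref{lem:gadget}(iii), $y=p$, and
  $\tau=G(p,z)/R\leq1$. Then $\norm x^2\leq8m^4+\nu/2+1\leq R^2$,
  $\ell=0$, and $h(x)=0$. All pairs $(j,0)$ are active,
  so~\eqref{eq:cbf} and~\eqref{eq:hdot} force $u\geq p$ entrywise.
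  Since $p\geq0$, \eqref{eq:Vdot} yields
  \begin{align*}
    \dot V\geq4(\norm p^2-G^2)-2\gamma R^2\geq2\Delta,
  \end{align*}
  as claimed.
\end{proof}

The conclusion in Proposition~\ref{prop:reduction}(ii) does not depend
on $\alpha$ or $W$. No tuning of the gains can therefore repair a
negative instance, and the reduction also applies to
Definition~\ref{def:compat}.

\begin{theorem}\longthmtitle{Hardness and Optimality of the
    Exponent}\label{thm:lower}
  The following statements hold even if $V(x)=\norm x^2$,
  $\Uc=\real^m$, and there is a single, possibly unbounded, polyhedral
  obstacle with a valid barrier of relative degree one.
  \begin{enumerate}
  \item For every fixed $m\geq2$, \Compat{} is coNP-complete, and
    deciding compatibility in $\Gamma\cap\Fc$ in the sense of
    Definition~\ref{def:compat} is coNP-hard.
  \item Under SETH, there is no fixed $m\geq2$ and $\delta>0$ for
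    which $\eps$-\Compat{} can be solved in time
    $(1+\Lambda/\eps)^{(m-1)/2-\delta}\poly(s)$.
  \item If $m$ is not fixed, $\eps$-\Compat{} is coNP-hard on
    instances with $\Lambda/\eps\leq\poly(n)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Given $\varphi$, add fewer than $m-1$ unused variables so that $m-1$
  divides $\nu$, and apply Proposition~\ref{prop:reduction} with
  $\eps=\Delta$. For each of the problems in the statement, the answer
  is \texttt{True} exactly when $\varphi$ is unsatisfiable. With
  Theorem~\ref{thm:upper}(iii), this proves~(i).

  For (ii), we may assume that $\delta<1/2$. Since
  $1+\Lambda/\eps\leq4^r\poly(\nu)$ and $r=\nu/(m-1)$, the supposed
  algorithm would decide satisfiability in time
  \begin{align*}
    4^{r((m-1)/2-\delta)}=2^{(1-2\delta/(m-1))\nu}
  \end{align*}
  times a polynomial in the size of $\varphi$. The exponent does not
  depend on the width of the clauses, which contradicts SETH.

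  For (iii), take $m=\nu+1$ and $r=1$, so that $\Delta=2^{-10}$.
\end{proof}

\begin{remark}\longthmtitle{Exponentially Many Infeasible Regions}
  {\rm The gap between one and two inputs also has an unconditional
    geometric form. For one input, one polyhedral obstacle, and
    $\Uc=\real$, we have $\Xc_\Jc\subseteq\Fc$ for every nonempty
    $\Jc$, while $\Psi_\emptyset\leq0$ on $\Xc_\emptyset$. By
    Corollary~\ref{cor:convex}, the infeasible states in
    $\Gamma\cap\Fc$ then form $O(N^2)$ connected components. In
    contrast, take $m=2$ and a formula without clauses in
    Proposition~\ref{prop:reduction}, so that $n=2\nu+5$ and
    $N=O(\nu)$. Every infeasible state in $\Gamma\cap\Fc$ satisfies
    $\norm p>G$. By~\eqref{eq:near-binary}, the rounded assignment is
    locally constant on the set of these states, and every assignment
    occurs. This set therefore has at least $2^\nu$ components. \demo}
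\end{remark}

\begin{remark}\longthmtitle{Scope of the Construction}\label{rem:scope}
  {\rm The system in Proposition~\ref{prop:reduction} is stabilizable
    but not controllable, and the obstacle is unbounded. Adding the
    functions $\pm x_k-R-1$, $k\in[n]$, to the maximum defining $h$
    makes the obstacle bounded. This changes neither $\Gamma\cap\Fc$
    nor the constraints~\eqref{eq:qp} on it, and keeps $\Lambda$
    polynomial. The three lower bounds thus hold for polytopes too,
    but we do not claim that the truncated barrier is valid, or has
    relative degree one, outside $\Gamma$. \demo}
\end{remark}

\section{Verification with Arbitrarily Many Inputs}\label{sec:many}

When the number of inputs is not fixed, the two classes of obstacles
considered in~\cite{MNC} behave differently.

\subsection{Single Integrator and One Polytopic Obstacle}

Consider $\dot x=u$, $V(x)=\norm x^2$, and one obstacle. Its
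\emph{compatibility radius} is the supremum $\rho$ of the numbers $R$
such that $V$ and $h$ are compatible in $\Bc(0,R)\cap\Fc$ in the sense
of Definition~\ref{def:compat}. It bounds the length of a compatible
edge ending at the origin. The next result shows that it is hard even
to estimate. The reduction is in the spirit of known hardness results
for the existence of stationary points and local minimizers of
quadratic programs, cf.~\cite{AZ}.

\begin{theorem}\longthmtitle{Inapproximability of the Compatibility
    Radius}\label{thm:integrator}
  For every fixed $k$, it is NP-hard to approximate $\rho$ within a
  factor $2^{n^k}$ for the single integrator in $\real^n$ and one
  bounded polyhedral obstacle with $h(0)>0$ and a valid barrier of
  relative degree one.
\end{theorem}
\begin{proof}
  Given $\varphi$ and an integer $K\geq2$, let $n=\nu+2$ and let $\Oc$
  be the set of points $x=(b,w,\tau)$ such that
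  \begin{align*}
    b\in(0,1)^\nu,\quad1<w<2,\quad0<\tau<K,\quad C(b)+\tau>1
  \end{align*}
  for every clause $C$. Write these inequalities as $h_i(x)<0$, and
  let $a_i=\nabla h_i\neq0$. Clearly $h(0)>0$, and there is a point
  $x^\circ\in\Oc$. For $x\in\Fc$ and $i\in\Ic(x)$, we have
  $a_i^T(x-x^\circ)=h_i(x)-h_i(x^\circ)>0$, so the barrier is valid.

  Call $x$ \emph{blocking} if $h(x)=0$ and
  $x\in\cone(\{a_i\}_{i\in\Ic(x)})$. At such a point,~\eqref{eq:cbf}
  implies $\dot V=2x^Tu\geq0$, and hence $\rho\leq\norm x$. If
  $b\in\{0,1\}^\nu$ satisfies $\varphi$, then $(b,2,0)$ is blocking,
  and so $\rho\leq\sqrt{\nu+4}$.

  Conversely, let $x$ be blocking with $\tau<K$. All active normals
  have a nonpositive $\tau$-component, and those of the clauses have a
  negative one. Since $\tau\geq0$, we conclude that $\tau=0$ and that
  no clause normal appears in the conic combination giving $x$. If
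  $0<b_i<1$, none of the remaining active normals has a
  $b_i$-component, which contradicts $b_i\neq0$. Thus $b$ is binary,
  and it satisfies $\varphi$ because $C(b)\geq1-\tau=1$.

  Suppose now that $\varphi$ is unsatisfiable. Then
  $\Gamma=\Bc(0,K-1)$ contains no blocking point. For $x\in\Gamma$
  with $h(x)=0$, Farkas' Lemma gives an input $u_x$ with
  $a_i^Tu_x\geq0$ for $i\in\Ic(x)$ and, after scaling,
  $2x^Tu_x<-V(x)$. On an open neighborhood of $x$, the active sets are
  contained in $\Ic(x)$ and the strict inequality persists. On the
  part of $\Gamma\cap\Fc$ outside all these neighborhoods, $h$ is
  bounded away from zero by compactness, so $u=-x$
  satisfies~\eqref{eq:cbf} for a linear $\alpha$ of large enough
  slope. Hence $V$ and $h$ are compatible in $\Gamma\cap\Fc$ with
  $\tilde W=V$, and $\rho\geq K-1$. The choice $K=2+(\nu+4)4^{n^k}$
  has polynomial size and separates the two cases.
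\end{proof}

\subsection{Linear Systems and Ellipsoidal Obstacles}

For ellipsoids, the QCQPs in~\cite[Proposition IV.8]{MNC} contain a
number of bilinear equalities that grows with $n$. Infeasibility,
however, depends on the vectors $L_gV$ and $L_gh_l$ only through their
inner products. This places the problem within the scope of (F3).

\begin{theorem}\longthmtitle{Exact Verification for
    Ellipsoids}\label{thm:ellipsoids}
  Fix $M$. Suppose that $\Uc=\real^m$ and that each $h_l$ is a single
  quadratic function, as is the case for ellipsoidal obstacles. Then
  \Compat{} can be solved in time $\poly(s)$, with $n$ and $m$ part of
  the input. The obstacles need not be disjoint.
\end{theorem}
\begin{proof}
  Let $h_0=c-V$, $\eta_0=-L_gV$, and $e_0=-L_fV-W$. For $l\in[M]$, let
  $\eta_l=L_gh_l$ and $e_l=L_fh_l+\alpha_lh_l$. The maps $\eta_l$ are
  affine in $x$, and the functions $e_l$ and $h_l$ are quadratic. With
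  indices in $\{0,\dots,M\}$, Farkas' Lemma shows that~\eqref{eq:qp}
  is infeasible at $x$ if and only if $\sum_l\beta_l\eta_l(x)=0$ and
  $\sum_l\beta_le_l(x)=-1$ for some $\beta\geq0$. Moreover,
  $x\in\Gamma\cap\Fc$ if and only if $h_l(x)\geq0$ for all $l$.
  Writing $\beta_l=w_l^2$ and $h_l(x)=v_l^2$, we see that the answer
  is \texttt{False} if and only if
  \begin{multline*}
    \Big(\sum_{k,l}w_k^2w_l^2\,\eta_k(x)^T\eta_l(x)\Big)^2
    +\Big(1+\sum_lw_l^2e_l(x)\Big)^2\\
    +\sum_l\big(h_l(x)-v_l^2\big)^2
  \end{multline*}
  has a real zero $(x,w,v)$. This is a polynomial of degree six in the
  $(M+1)(M+4)$ quadratic functions $\eta_k^T\eta_l$, $w_l^2$, $e_l$,
  and $h_l-v_l^2$. The result follows from (F3).
\end{proof}

The case $M=1$ covers the pairwise checks made by
\texttt{C-CLF-CBF-RRT}. The algorithm behind (F3) is symbolic, and we
make no claim about its practical speed.

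\section{Conclusions}

We have determined the complexity of the edge test of
\texttt{C-CLF-CBF-RRT} for linear systems with a quadratic CLF and
decay rate, linear barrier gains, and disjoint polyhedral obstacles.
The test is polynomial for one input and coNP-complete for two. For a
fixed number $m$ of inputs, its cost as a function of the tolerated
slack has exponent $(m-1)/2$, which is optimal under SETH. With
arbitrarily many inputs, a single polytope makes the compatibility
radius of the integrator hard to approximate, while a fixed number of
ellipsoids can be handled exactly in polynomial time when the inputs
are unconstrained. We leave open whether the lower bounds for fixed
$m$ persist when the obstacle is bounded and its barrier is required
to be valid on the whole state space. The complexity of the joint test
for a growing number of ellipsoids, and that of choosing the CLF so
that a given edge becomes compatible, are also not settled here.

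\begin{thebibliography}{99}

\bibitem{MNC} P.~Mestres, C.~Nieto-Granda, and J.~Cort\'es, ``Safe and
  dynamically-feasible motion planning using control Lyapunov and
  barrier functions,'' arXiv:2410.08364, 2024.

\bibitem{DJZC} H.~Dai, C.~Jiang, H.~Zhang, and A.~Clark,
  ``Verification and synthesis of compatible control Lyapunov and
  control barrier functions,'' arXiv:2406.18914, 2024.

\bibitem{TD} X.~Tan and D.~V. Dimarogonas, ``Compatibility checking of
  multiple control barrier functions for input constrained systems,''
  arXiv:2209.02284, 2022.

\bibitem{MTA} S.~S. Mousavi, X.~Tan, and A.~D. Ames, ``From vertices
  to convex hulls: Certifying set-wise compatibility for CBF
  constraints,'' arXiv:2601.12885, 2026.

\bibitem{MCMA} S.~S. Mousavi, M.~H. Cohen, P.~Mestres, and A.~D. Ames,
  ``Feasibility and explicit safety filters for control barrier
  functions in linear systems,'' arXiv:2604.04235, 2026.

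\bibitem{BFG} F.~Blanchini, F.~Fabiani, and S.~Grammatico, ``On
  merging constraint and optimal control-Lyapunov functions,'' in
  \emph{IEEE Conf. on Decision and Control}, 2018.

\bibitem{Clark} A.~Clark, ``A semi-algebraic framework for
  verification and synthesis of control barrier functions,''
  arXiv:2209.00081, 2022.

\bibitem{VH} M.~E. Villanueva and B.~Houska, ``Verifying control
  invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773,
  2026.

\bibitem{PV} P.~M. Pardalos and S.~A. Vavasis, ``Quadratic programming
  with one negative eigenvalue is NP-hard,'' \emph{Journal of Global
  Optimization}, vol.~1, pp. 15--22, 1991.

\bibitem{Vavasis} S.~A. Vavasis, ``Approximation algorithms for
  indefinite quadratic programming,'' \emph{Mathematical Programming},
  vol.~57, pp. 279--311, 1992.

\bibitem{DelPia} A.~Del~Pia, ``Rational Jacobi rotations and the
  complexity of approximating mixed integer quadratic programming,''
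  arXiv:2607.29386, 2026.

\bibitem{HWZ} R.~Hildebrand, R.~Weismantel, and K.~Zemmer, ``An FPTAS
  for minimizing indefinite quadratic forms over integers in
  polyhedra,'' arXiv:1507.00969, 2015.

\bibitem{Matsui} T.~Matsui, ``NP-hardness of linear multiplicative
  programming and related problems,'' \emph{Journal of Global
  Optimization}, vol.~9, pp. 113--119, 1996.

\bibitem{Yarotsky} D.~Yarotsky, ``Error bounds for approximations with
  deep ReLU networks,'' \emph{Neural Networks}, vol.~94, pp. 103--114,
  2017.

\bibitem{BHH} B.~Beach, R.~Hildebrand, and J.~Huchette, ``Compact
  mixed-integer programming formulations in quadratic optimization,''
  \emph{Journal of Global Optimization}, vol.~84, pp. 869--912, 2022.

\bibitem{GP} D.~Grigoriev and D.~V. Pasechnik, ``Polynomial-time
  computing over quadratic maps I: Sampling in real algebraic sets,''
  \emph{Computational Complexity}, vol.~14, pp. 20--52, 2005.

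\bibitem{GCE} P.~Glotfelter, J.~Cort\'es, and M.~Egerstedt, ``A
  nonsmooth approach to controller synthesis for Boolean
  specifications,'' \emph{IEEE Transactions on Automatic Control},
  vol.~66, no.~11, pp. 5160--5174, 2021.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver,
  \emph{Geometric Algorithms and Combinatorial Optimization}.
  Springer, 1988.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan, ``The
  polynomial solvability of convex quadratic programming,'' \emph{USSR
  Computational Mathematics and Mathematical Physics}, vol.~20, no.~5,
  pp. 223--228, 1980.

\bibitem{Waldschmidt} M.~Waldschmidt, \emph{Diophantine Approximation
  on Linear Algebraic Groups}. Springer, 2000.

\bibitem{IP} R.~Impagliazzo and R.~Paturi, ``On the complexity of
  $k$-SAT,'' \emph{Journal of Computer and System Sciences}, vol.~62,
  no.~2, pp. 367--375, 2001.

\bibitem{GVL} G.~H. Golub and C.~F. Van~Loan, \emph{Matrix
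  Computations}, 4th~ed. Johns Hopkins University Press, 2013.

\bibitem{AZ} A.~A. Ahmadi and J.~Zhang, ``On the complexity of finding
  a local minimizer of a quadratic function over a polytope,''
  \emph{Mathematical Programming}, vol.~195, pp. 783--792, 2022.

\end{thebibliography}

\appendix

\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We prove here the separation bound used in Theorem~\ref{thm:upper}. It
makes no assumption on the positive index.

\begin{lemma}\longthmtitle{Size of a Violation}\label{lem:gap}
  Let $\Xc$ be a rational polyhedron and $\Psi$ a rational quadratic
  function, and let $s$ bound the total size of $\Xc$, $\Psi$, $V$,
  and $c$. If $\Psi>0$ somewhere in $\Xc\cap\Gamma$, then
  $\Psi\geq2^{-\poly(s)}$ at a rational point of $\Xc\cap\Gamma$ of
  size $\poly(s)$.
\end{lemma}
\begin{proof}
  By (F1), the minimizer $x_0$ of $V$ on $\Xc$ is rational of size
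  $\poly(s)$. If $V(x_0)=c$, then $\Xc\cap\Gamma=\{x_0\}$ and the
  claim is clear. Otherwise, moving a point of $\Xc\cap\Gamma$ with
  $\Psi>0$ slightly toward $x_0$ shows that
  \begin{align*}
    \delta=\max_{x\in\Xc}\min\{c-V(x),\Psi(x)\}>0 .
  \end{align*}
  The maximum is attained at some $x^*$ because $\Gamma$ is compact.
  We first show that $\delta\geq2^{-\poly(s)}$.

  Parameterize the affine hull of the smallest face of $\Xc$
  containing $x^*$ as $\bar x+Uw$, where $\bar x$ and $U$ are rational
  of size $\poly(s)$ and $U$ has full column rank. If the face is a
  point, $\delta$ is rational of size $\poly(s)$. Otherwise, let $f_0$
  and $f_1$ be $c-V$ and $\Psi$ as functions of $w$, and write
  \begin{align*}
    f_\mu=(1-\mu)f_0+\mu f_1=w^TH(\mu)w+2a(\mu)^Tw+a_0(\mu),
  \end{align*}
  with $H(\mu)$ symmetric. The point $w^*$ corresponding to $x^*$ is
  an unconstrained local maximizer of $\min\{f_0,f_1\}$, so zero is a
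  convex combination of the gradients of the functions attaining this
  minimum. That is, for some $\mu^*\in[0,1]$, we have
  $\nabla f_{\mu^*}(w^*)=0$ and $f_{\mu^*}(w^*)=\delta$, with
  $f_0(w^*)=f_1(w^*)$ if $0<\mu^*<1$.

  Let $I$ index a nonsingular principal submatrix of $H(\mu^*)$ whose
  order is the rank of $H(\mu^*)$. The columns in $I$ span the range
  of $H(\mu^*)$, so $f_{\mu^*}$ has a stationary point supported in
  $I$. A quadratic function has the same value at all its stationary
  points. The Schur complement formula thus gives
  $\delta=F_1(\mu^*)/F_0(\mu^*)$, where
  \begin{align*}
    F_0=\det H_{II},\qquad
    F_1=\det\begin{pmatrix}H_{II}&a_I\\a_I^T&a_0\end{pmatrix},
  \end{align*}
  and $F_0=1$ if $I$ is empty. These are polynomials in $\mu$ of
  degree at most $n+1$ with rational coefficients of size $\poly(s)$.
  There are three cases.
  \begin{itemize}
  \item If $\mu^*\in\{0,1\}$, then $\delta$ is rational of size
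    $\poly(s)$.
  \item If $H(\mu^*)$ is singular, then $\mu^*$ is a root of
    $\det H(\mu)$. This polynomial is nonzero because $H(0)$ is
    negative definite.
  \item Otherwise, $F_1/F_0$ is the stationary value of $f_\mu$ for
    $\mu$ near $\mu^*$, and its derivative at $\mu^*$ is
    $f_1(w^*)-f_0(w^*)=0$. Hence $\mu^*$ is a root of
    $F_1'F_0-F_1F_0'$. If this polynomial vanishes identically, then
    $\delta=F_1(0)/F_0(0)$ is rational of size $\poly(s)$.
  \end{itemize}
  Thus either $\delta$ is a positive rational of size $\poly(s)$, or
  $\mu^*$ is a root of a nonzero polynomial of degree $O(n)$ with
  coefficients of size $\poly(s)$. In the latter case, (F4) gives
  $|F_1(\mu^*)|\geq2^{-\poly(s)}$ after clearing denominators, while
  $|F_0(\mu^*)|\leq2^{\poly(s)}$ because $\mu^*\in[0,1]$. In both
  cases, $\delta\geq2^{-\poly(s)}$.

  Finally, $\Gamma$ lies in a ball of radius $2^{\poly(s)}$, and $V$
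  and $\Psi$ have Lipschitz constants $2^{\poly(s)}$ within unit
  distance of $\Gamma$. There is therefore a rational cube of size
  $\poly(s)$ containing $x^*$ on which $c-V\geq\delta/2$ and
  $\Psi\geq\delta/2$. Its intersection with $\Xc$ is a nonempty
  rational polytope of size $\poly(s)$, and any vertex of this
  polytope has the required properties.
\end{proof}

\end{document}
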